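# Collaborative Relaying in a Single Over-the-Air Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative relaying (ColRel), federated learning clients protect each other from uplink outages by forwarding weighted sums of their neighbors' updates. The uplink can operate over the air, but each client must first obtain each neighbor's update separately. We show that this requirement can be dropped. All clients broadcast at once, with one antenna and one channel use per model coordinate, and each processes only the superposition it hears. For every graph and all nonzero link gains, the global update is exactly unbiased, and its worst-case variance is within a factor $1+O(1/\log d)$ of optimally weighted ColRel when the model dimension $d$ is a power of two. For $n$ clients, the loss vanishes once $\log_2 d\ge\sqrt n$. For real gains we prove that the order $1/\log d$ is optimal among linear schemes, and that scalar amplify-and-forward can lose an unbounded factor.

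## I. Introduction

Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] proposed ColRel for federated learning (FL) with intermittent links to the parameter server (PS). Client $j$, whose uplink works with probability $p_j$, transmits a combination $\sum_i\alpha_{ji}x_i$ of the updates in its neighborhood. The weights $A=(\alpha_{ji})$ make the aggregate unbiased and minimize a variance term $S(p,A)$. The PS needs only the sum of what arrives, so the uplink supports over-the-air computation (OAC).

The exchange between clients has no such property. If all clients transmit together, each one hears a single combination whose coefficients are set by the channel. A transmitter can invert its channel toward one receiver, but generally not toward several. Scheduling removes the conflict, at the cost of a number of slots that grows with the degree.

We ask how much variance is added when the whole exchange is confined to **one slot**. Let $S^\star=\min_A S(p,A)$. The answer has three parts.

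1. A one-slot linear scheme comes within a factor $1+O(1/\log d)$ of $S^\star$, uniformly over the number of clients, the graph, the probabilities and the gains. With complex gains, coding over blocks of four coordinates already gives a factor of $4$.
2. With blocks of $2^{O(\sqrt n)}$ coordinates, the optimal one-slot variance equals $S^\star$. It then depends on the gains only through which of them are nonzero.
3. For real gains, no linear scheme improves the order $1/\log d$.

The scheme does not try to reproduce the ColRel weights. It replaces them by matrix weights that the channel can produce and that obey a comparable variance bound.

*Related Works:* Existing methods for OAC at several receivers use multiple slots [2]–[4] or at least $n-1$ transmit antennas per device [5]. Non-coherent consensus [6] avoids both, but it is unbiased only on average over the fading. The architectures closest to ours are the two-phase amplify-and-forward schemes of [7], [8], which optimize scalar coefficients against noise under power constraints. To our knowledge, no earlier one-slot, single-antenna scheme is guaranteed to be within any bounded factor of $S^\star$ for all gains.

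Several of our tools are borrowed. Orthogonal designs entered wireless communication in [9], and combining them through signature vectors is the distributed space-time coding of [10]. Converting a semidefinite solution into anticommuting matrices is Tsirelson's idea [11]. Our scaling step is related to Sinkhorn scaling and its unitary analogue [12], and to diagonal scaling in robust control [13]. Exact rank reduction is due to Barvinok and Pataki [14]. Our approximate rank reduction uses second-order optimality, as [15] does for linear objectives.

The converse follows the outline of Ostrev and Vidick [16]: obtain approximate anticommutation, pair the operators, and apply an entropy bound. Their argument, for nonlocal games, forces dimension $2^{\Omega(\varepsilon^{-1/5})}$ at error $\varepsilon$. We need $2^{\Omega(1/\varepsilon)}$, which we obtain in our setting by making the errors add in mean square.

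*Paper Organization:* Sec. II gives the model and the scheme, and Sec. III states the variance guarantees and the converse. Sec. IV constructs the parameters of the scheme. Sec. V works through an example, and Sec. VI lists what remains open.

*Remark.* The proofs are in Appendices A–D.

## II. System Model for One-Slot Relaying

### A. Local Updates and PS Aggregation

Fix a training round, and let $x_i\in\mathbb R^d$ be the update that client $i\in[n]$ obtains from its local steps. Client $j$ forms a vector $z_j\in\mathbb R^d$ and sends $z_j/p_j$ on its uplink. The uplink states $\tau_j\sim\mathrm{Bern}(p_j)$ are independent of each other and of the updates, and $p_j\in[0,1)$. Put $J=\{j:p_j>0\}$, and set $z_j=0$ for $j\notin J$. The PS observes only

$$\hat x=\sum_{j\in J}\tau_jz_j/p_j$$

and adds $\hat x/n$ to the model.

A scheme is *unbiased* if $\sum_jz_j=\sum_ix_i$ for all updates. With $w_j=p_j/(1-p_j)$, its variance given the updates is

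$$\mathrm{Var}(x)=\mathbb E_\tau\Big\|\hat x-\sum_ix_i\Big\|^2=\sum_{j\in J}\frac{\|z_j\|^2}{w_j}.\tag{1}$$

Its *worst-case variance* $V$ is the supremum of $\mathbb E\,\mathrm{Var}(x)$ over random updates with $\mathbb E\|x_i\|^2\le1$ for all $i$. Thus outages add variance at most $(V/n^2)\max_i\mathbb E\|x_i\|^2$ to the global step.

### B. Communication Model

**Links between clients.** The clients form an undirected graph with closed neighborhoods $\bar{\mathcal N}_j$, each of which meets $J$. The channel is over $\mathbb F=\mathbb C$ or $\mathbb F=\mathbb R$, and we write

$$c=1\ \text{ if }\mathbb F=\mathbb C,\qquad c=2\ \text{ if }\mathbb F=\mathbb R.$$

The gain $h_{ji}\in\mathbb F$ from $i$ to $j$ is nonzero exactly when $i\in\bar{\mathcal N}_j$. A client knows its own signal, so $h_{jj}=1$. The gains are otherwise arbitrary.

**One-slot schemes.** A slot consists of $d$ channel uses. A *one-slot scheme* is a family of $\mathbb R$-linear maps $E_i:\mathbb R^d\to\mathbb F^d$ and $D_j:\mathbb F^d\to\mathbb R^d$, used as follows:

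$$y_j=\sum_ih_{ji}E_ix_i,\qquad z_j=D_jy_j.\tag{2}$$

Let $V_d^\star$ be the infimum of $V$ over unbiased one-slot schemes.

*Remark 1.* Links are noiseless, as in [1], and the maps are designed with knowledge of all gains and probabilities. Equation (2) assumes full-duplex clients, as in [5]. Corollary 1 treats half-duplex clients.

### C. The ColRel Benchmark

Weights $\alpha_{ji}\ge0$, supported on $i\in\bar{\mathcal N}_j$, are *feasible* if the numbers $f_{ji}=p_j\alpha_{ji}$ satisfy $\sum_jf_{ji}=1$ for each $i$. ColRel uses $z_j=\sum_if_{ji}x_i$. Define

$$\ell_j=\sum_if_{ji},\qquad s_i=\sum_{j\in J}f_{ji}\frac{\ell_j}{w_j}.\tag{3}$$

The objective of [1] is then $S(p,A)=\sum_{j\in J}\ell_j^2/w_j=\sum_is_i$. By convexity, ColRel satisfies

$$\mathrm{Var}(x)\le\sum_is_i\|x_i\|^2,\tag{4}$$

with equality when all updates coincide. Its worst-case variance is therefore $S(p,A)$. The following auxiliary fact shows that matrix weights cannot do better than $S^\star$.

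**Lemma 1.** *Every unbiased scheme of the form $z_j=\sum_{i\in\bar{\mathcal N}_j}M_{ji}x_i$, with $M_{ji}\in\mathbb R^{d\times d}$, has $V\ge S^\star$. In particular, $V_d^\star\ge S^\star$.*

### D. Relaying with Signatures

Write $d=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, and let $r=8a+2^b$. By the Hurwitz–Radon theorem (see [9]), there are real $d\times d$ matrices $\Gamma_1,\dots,\Gamma_r$ with

$$\Gamma_k^\top\Gamma_l+\Gamma_l^\top\Gamma_k=2\delta_{kl}I.$$

If $2^t$ divides $d$, then $r\ge2t$. For $v\in\mathbb F^r$, put $\Gamma(v)=\sum_kv_k\Gamma_k$.

The scheme selects a set of *relays* in $J$. Its parameters are a scaling $a_i>0$ for each client, and a scaling $b_j>0$ and a signature $v_j\in\mathbb F^r$ for each relay. They determine

$$K_{ji}=b_jh_{ji}a_i,\qquad u_i=\sum_j\overline{K_{ji}}\,v_j,\tag{5}$$

where $j$ ranges over the relays.

> **Algorithm 1: One-slot relaying at client $i$**
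>
> **Input:** the update $x_i$, the parameters $a_i,u_i$ and, for a relay, $b_i,v_i$.
>
> 1. Broadcast $a_i\Gamma(u_i)x_i/\|u_i\|^2$, simultaneously with all other clients.
> 2. Observe the superposition $y_i$.
> 3. If $i$ is a relay, set $z_i=b_i\,\mathrm{Re}(\Gamma(v_i)^*y_i)$ and send $z_i/p_i$ to the PS. Otherwise set $z_i=0$.

## III. Variance Analysis

### A. Unbiasedness of One-Slot Relaying

**Lemma 2.** *If $u_i\ne0$ for all $i$, then Alg. 1 is unbiased. If also the operator norm satisfies $\|K\|\le1$, and $\|v_j\|^2\le w_j$ for every relay, then*

$$\mathrm{Var}(x)\le\sum_i\frac{\|x_i\|^2}{\|u_i\|^2}.$$

### B. The Cost of Using One Slot

For $r\ge4c$, define

$$\gamma_r=c\,(1-2/r)^2-(c-1).$$

Then $\gamma_r>0$ and $1/\gamma_r=1+O(1/r)$.

**Theorem 1.** *The following hold for every graph, all probabilities and all gains.*

*(a) Suppose $r\ge\lfloor\sqrt{2cn}\rfloor$. For every feasible $A$ and every $\varepsilon>0$, some unbiased one-slot scheme satisfies*

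$$\mathrm{Var}(x)\le(1+\varepsilon)\sum_is_i\|x_i\|^2\quad\text{for all }x.$$

*Consequently, $V_d^\star=S^\star$.*

*(b) Suppose $4c$ divides $d$. Then, for any number of clients,*

$$S^\star\le V_d^\star\le S^\star/\gamma_r.$$

Part (a) recovers the ColRel bound (4) client by client. With complex gains, it covers all networks of up to $10$ clients, the size simulated in [1], when $4\mid d$. It covers up to $40$ clients when $8\mid d$. For larger networks, part (b) gives factors of at most $4$ and $16/9$ in these two cases. An arbitrary $d$ can be padded with fewer than $\sqrt d$ zeros to obtain the factor $1+O(1/\log d)$.

**Corollary 1.** *Suppose no client can transmit and listen at the same time. With four slots, unbiased linear schemes bring $V$ arbitrarily close to $S^\star$ if $r\ge\lfloor\sqrt{3cn}\rfloor$. They bring it below any number exceeding $S^\star/\gamma_r$ if $4c\mid d$.*

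The converse applies to all maps $E_i,D_j$ in (2), whether or not they come from orthogonal designs.

**Theorem 2.** *Let $\mathbb F=\mathbb R$, and let $\Lambda_d$ be the supremum of $V_d^\star/S^\star$ over all networks. For every $d\ge1$,*

$$\Lambda_d\ge1+\frac1{28800\log_2(2d)}.$$

*Hence $\Lambda_d=1+\Theta(1/\log d)$ over powers of two $d\ge8$.*

## IV. Optimizing the Scalings and Signatures

By Lemma 2, we want every $\|u_i\|$ to be large while $K$ remains a contraction. We work in slightly greater generality, which Corollary 1 will need.

An *instance* consists of a matrix $H=(h_{ji})\in\mathbb F^{m\times n}$, numbers $w_j>0$, and a nonnegative matrix $(f_{ji})$. The matrix $f$ vanishes wherever $H$ does, has unit column sums, and has positive row sums $\ell_j$. We define $s_i$, $K$ and $u_i$ by (3) and (5), summing over the $m$ rows. Feasible ColRel weights give an instance once the rows with $\ell_j=0$ are dropped.

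The first step chooses the scalings. Its bound does not involve the values of the gains.

**Lemma 3.** *For every instance and every $\varepsilon>0$, there are positive scalings with $\|K\|\le1$, and a positive semidefinite $X\in\mathbb F^{m\times m}$, such that*

$$X_{jj}\le w_j,\qquad (K^*XK)_{ii}\ge\frac1{(1+\varepsilon)s_i}\qquad\text{for all }i,j.$$

If $X=WW^*$ and the rows of $W$ are used as signatures, then $\|v_j\|^2=X_{jj}$ and $\|u_i\|^2=(K^*XK)_{ii}$. These signatures may have dimension $m$, whereas Alg. 1 allows only $r$. The next two lemmas reduce the dimension, for $K$ and $X$ as in Lemma 3.

**Lemma 4.** *If $r\ge\lfloor\sqrt{c(m+n)}\rfloor$, there are $v_j\in\mathbb F^r$ with $\|v_j\|^2=X_{jj}$ and $\|u_i\|^2=(K^*XK)_{ii}$.*

For smaller $r$ we must control a sum of reciprocals, which a single small $\|u_i\|$ can spoil. We do so by maximizing a sum of logarithms, whose Hessian contains these reciprocals.

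**Lemma 5.** *Let $r\ge4c$ and $\omega_i=1/(K^*XK)_{ii}$. Every solution of*

$$\max\ \sum_i\omega_i\log\|u_i\|^2\quad\text{s.t.}\quad v_j\in\mathbb F^r,\ \ \|v_j\|^2=w_j\tag{6}$$

*satisfies $\sum_i\|u_i\|^{-2}\le\gamma_r^{-1}\sum_i\omega_i$.*

> **Algorithm 2: Choice of parameters**
>
> 1. Compute optimal ColRel weights, and take the clients with $\ell_j>0$ as relays.
> 2. Obtain the scalings and $X$ from Lemma 3.
> 3. Obtain the signatures from Lemma 4 if it applies, and from (6) otherwise.

*Remark 2.* The proof of Lemma 5 uses only first- and second-order conditions, so a local maximum of (6) suffices. The parameters do not depend on the updates and can be reused until the network changes.

## V. A Worked Example

Take $M\ge2$ clients with $p_j=1/2$ and $N\ge2$ blocked clients with $p_i=0$, joined by a complete bipartite graph. Equal loads are feasible and optimal, so

$$S^\star=(N+M)^2/M.\tag{7}$$

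Let $\mathbb F=\mathbb R$ and $h_{ji}=h_{ij}=\cos(\theta_j-\phi_i)$. Here $\theta_j=j\pi/M$, and the $\phi_i$ have spacing $\pi/N$, with an offset that makes every such gain nonzero.

**Proposition 1.** *Fix $M$ and let $N\to\infty$. Every unbiased one-slot scheme in which all $E_i$ and $D_j$ are multiples of the identity has $V\ge(M-o(1))S^\star$. For $d=2$, a scheme built from plane rotations has $V=S^\star$.*

Scalar amplify-and-forward is thus asymptotically no better here than using one relay. Coding over two coordinates restores the benefit of all $M$ relays without extra channel uses.

## VI. Conclusions

Collaborative relaying does not require clients to separate their neighbors' signals. One simultaneous broadcast gives an unbiased aggregate whose worst-case variance approaches the ColRel optimum on every network. For real gains, the worst-case relative excess has exact order $1/\log d$.

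Three questions remain. First, we do not know whether the order $1/\log d$ is necessary for complex gains. Second, we do not bound the dynamic range of the scalings. Independent zero-mean receiver noise preserves unbiasedness, but its variance under a power constraint needs a separate analysis. Third, our guarantee concerns the worst-case variance, which is what $S$ measures. For special update distributions, such as uncorrelated updates, separate reception may still do better.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Take optimal ColRel weights. Put $t_j=\ell_j/w_j$ for $j\in J$, and $\lambda_i=\min\{t_j:j\in\bar{\mathcal N}_i\cap J\}$. If $f_{ji}>0$ then $t_j=\lambda_i$, since otherwise moving a little of $f_{ji}$ to a minimizing neighbor would reduce $S$. Hence $\lambda_i>0$ and

$$\sum_i\lambda_i=\sum_jw_jt_j^2=S^\star.$$

Let $B$ be a standard Brownian motion and $e$ a unit vector, and set $x_i=B(\lambda_i^2)e/\lambda_i$. Then $\mathbb E\|x_i\|^2=1$, and $\mathbb E[B(t_j^2)x_i]=\lambda_ie$ for all $j\in\bar{\mathcal N}_i\cap J$. Unbiasedness means $\sum_jM_{ji}=I$. Together with Cauchy–Schwarz, this gives

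$$S^\star=\mathbb E\sum_{j\in J}B(t_j^2)\langle e,z_j\rangle\le\Big(\sum_jw_jt_j^2\Big)^{1/2}V^{1/2}=\sqrt{S^\star V}.\qquad\blacksquare$$

**Proof of Lemma 2.** The array $\mathrm{Re}(\bar v_kv_l)$ is symmetric, so the Hurwitz–Radon relations give

$$\mathrm{Re}\big(\Gamma(v)^*\Gamma(v)\big)=\|v\|^2I.$$

Thus $\|\Gamma(v)x\|=\|v\|\|x\|$ for real $x$, and the real adjoint $y\mapsto\mathrm{Re}(\Gamma(v)^*y)$ has norm $\|v\|$.

Put $q_i=\Gamma(u_i)x_i/\|u_i\|^2$, so that $b_jy_j=\sum_iK_{ji}q_i$. By (5), $\sum_jK_{ji}\Gamma(v_j)^*=\Gamma(u_i)^*$. Therefore

$$\sum_jz_j=\sum_i\mathrm{Re}\big(\Gamma(u_i)^*q_i\big)=\sum_ix_i.$$

Under the two norm conditions,

$$\sum_j\frac{\|z_j\|^2}{w_j}\le\sum_j\Big\|\sum_iK_{ji}q_i\Big\|^2\le\sum_i\|q_i\|^2=\sum_i\frac{\|x_i\|^2}{\|u_i\|^2}.\qquad\blacksquare$$

## Appendix B: Proofs of Lemmas 3–5, Theorem 1 and Corollary 1

**Proof of Lemma 3.** Rescaling $w$ and $X$ by a common factor, assume $\sum_jw_j=1$. Then $\pi_{ji}=f_{ji}w_j/\ell_j$ is a probability distribution on the support of $H$. Its row sums are $w_j$. By Jensen's inequality, its column sums $\mu_i$ satisfy $\mu_i\ge1/s_i$.

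Write $a_i=e^{\sigma_i/2}$ and $b_j=e^{\beta_j/2}$. For an integer $q\ge1$, consider the smooth function

$$\Phi_q(\sigma,\beta)=\frac1q\log\operatorname{tr}(KK^*)^q-\sum_i\mu_i\sigma_i-\sum_jw_j\beta_j.$$

For each pair with $h_{ji}\neq0$, the first term is at least

$$\log|K_{ji}|^2=\sigma_i+\beta_j+\log|h_{ji}|^2.$$

Averaging over $\pi$ shows that $\Phi_q$ is bounded below. It therefore has a point where the gradient has norm at most $1/q$, for example a minimizer of $\Phi_q+q^{-1}\sqrt{1+\|(\sigma,\beta)\|^2}$.

Adding a common constant to all $\sigma_i$ leaves $\Phi_q$ unchanged, so we may also assume $\|K\|=1$ at this point. Then $Z=\operatorname{tr}(KK^*)^q\ge1$. Put $X=(KK^*)^q/Z$. Differentiation gives

$$\partial_{\beta_j}\Phi_q=X_{jj}-w_j,\qquad\partial_{\sigma_i}\Phi_q=\big((K^*K)^q\big)_{ii}/Z-\mu_i.$$

Since $t^q(1-t)\le1/q$ on $[0,1]$,

$$K^*XK=(K^*K)^{q+1}/Z\succeq(K^*K)^q/Z-I/q.$$

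Hence $X_{jj}\le w_j+1/q$ and $(K^*XK)_{ii}\ge1/s_i-2/q$. Divide $X$ by $1+1/(q\min_jw_j)$ and take $q$ large. $\blacksquare$

**Proof of Lemma 4.** This is the argument of [14]. Write $X=WW^*$, where $W$ has $k$ independent columns. The Hermitian $k\times k$ matrices over $\mathbb F$ form a real space of dimension at least $k^2/c$.

If $k^2/c>m+n$, some nonzero Hermitian $C$ makes the diagonals of both $WCW^*$ and $K^*WCW^*K$ vanish. Let $\lambda$ be an eigenvalue of $C$ of largest modulus. Replacing $X$ by $W(I-C/\lambda)W^*\succeq0$ lowers the rank and preserves both diagonals. Repeat until $k^2\le c(m+n)$, and use the rows of $W$, padded with zeros. $\blacksquare$

**Proof of Lemma 5.** Every row and column of $K$ is nonzero. Generic signatures therefore give $u_i\ne0$ for all $i$, and the maximum in (6) is attained at such a point. Let $P_j$ and $Q_i$ be the orthogonal projections of $\mathbb F^r$ onto $v_j^\perp$ and $u_i^\perp$.

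*Optimality conditions.* There are real Lagrange multipliers $\eta_j$ with

$$\sum_i\omega_iK_{ji}\frac{u_i}{\|u_i\|^2}=\eta_jv_j.$$

Pairing with $v_j$ and summing over $j$ gives

$$\sum_j\eta_jw_j=\sum_i\omega_i.\tag{8}$$

Take any vectors $\xi_j\perp v_j$, and put $\zeta_i=\sum_j\overline{K_{ji}}\xi_j$. Along the feasible curve $(v_j+t\xi_j)/\sqrt{1+t^2\|\xi_j\|^2/w_j}$, the coefficient of $t^2$ in the objective is

$$\sum_i\omega_i\left(\frac{\|\zeta_i\|^2}{\|u_i\|^2}-\frac{2(\mathrm{Re}\langle u_i,\zeta_i\rangle)^2}{\|u_i\|^4}\right)-\sum_j\eta_j\|\xi_j\|^2\le0.$$

If $\mathbb F=\mathbb C$, average this inequality over $\xi$ and $\sqrt{-1}\,\xi$. For either field we obtain

$$\sum_i\frac{\omega_i}{\|u_i\|^2}\Big(c\|Q_i\zeta_i\|^2-(c-1)\|\zeta_i\|^2\Big)\le\sum_j\eta_j\|\xi_j\|^2.\tag{9}$$

Let a single $\xi_j$ run through the columns of $P_j$, with all others zero, and sum (9). Since $\|Q_iP_j\|_{\mathrm F}^2\ge r-2$ and $c(r-2)-(c-1)(r-1)>0$, we find $\eta_j>0$.

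*An operator norm bound.* Define

$$L_{ij}=\frac{\sqrt{\omega_i}\;\overline{K_{ji}}}{\|u_i\|\sqrt{\eta_j}},\qquad\kappa=\|L\|.$$

Choose unit vectors $\phi,\psi$ with $\psi^*L\phi=\kappa$, and put $Z_i=\sum_jL_{ij}\phi_jP_j$. Apply (9) to $\xi_j=\phi_jP_je_k/\sqrt{\eta_j}$ and sum over $k\in[r]$:

$$c\sum_i\|Q_iZ_i\|_{\mathrm F}^2-(c-1)\sum_i\|Z_i\|_{\mathrm F}^2\le r-1.\tag{10}$$

The operator $L\otimes I$ has norm $\kappa$, so $\sum_i\|Z_i\|_{\mathrm F}^2\le\kappa^2(r-1)$.

To bound the first sum in (10) from below, write $P_j=\frac{r-1}rI+P_j^0$ and $Q_i=\frac{r-1}rI+Q_i^0$. The matrices $P_j^0$ and $Q_i^0$ are traceless, with squared Frobenius norm $(r-1)/r$. Using the norm of $L\otimes I$ again,

$$\Big|\sum_i\bar\psi_i\operatorname{tr}(Q_iZ_i)\Big|=\Big|\kappa\frac{(r-1)^2}r+\sum_{i,j}\bar\psi_iL_{ij}\phi_j\operatorname{tr}(Q_i^0P_j^0)\Big|\ge\kappa\frac{(r-1)(r-2)}r.$$

Since $\operatorname{tr}(Q_iZ_i)=\operatorname{tr}(Q_i\cdot Q_iZ_i)$, Cauchy–Schwarz bounds the left side by $\sqrt{r-1}\,\big(\sum_i\|Q_iZ_i\|_{\mathrm F}^2\big)^{1/2}$. Thus

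$$\sum_i\|Q_iZ_i\|_{\mathrm F}^2\ge\kappa^2(r-1)(1-2/r)^2,$$

and (10) yields $\kappa^2\gamma_r\le1$.

*Comparison with $X$.* Put $\Omega=\operatorname{diag}(\omega_i/\|u_i\|^2)$. The bound on $\kappa$ says that $K\Omega K^*\preceq\gamma_r^{-1}\operatorname{diag}(\eta_j)$. By the definition of $\omega_i$ and by (8),

$$\sum_i\frac1{\|u_i\|^2}=\operatorname{tr}(K\Omega K^*X)\le\frac1{\gamma_r}\sum_j\eta_jw_j=\frac1{\gamma_r}\sum_i\omega_i.\qquad\blacksquare$$

**Proof of Theorem 1.** The instance given by $A$ has $m\le n$ rows. Lemmas 3, 4 and 2 give the variance bound in (a).

For (b), note that $4c\mid d$ implies $r\ge4c$. Take optimal weights, so that Lemma 3 gives $\sum_i\omega_i\le(1+\varepsilon)S^\star$. Lemmas 5 and 2 then give $V\le(1+\varepsilon)S^\star/\gamma_r$.

In both parts, let $\varepsilon\to0$ and use Lemma 1 for the lower bound. $\blacksquare$

**Proof of Corollary 1.** Choose an optimal $f$ with minimal support. As a bipartite graph on rows and columns, this support is a forest. Otherwise we could shift mass around a cycle, preserving all row and column sums, until an entry vanished.

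Join distinct clients $i,j$ when $f_{ji}+f_{ij}>0$. Any $k\ge1$ clients span at most $2k-1$ such edges. Every subgraph therefore has a vertex of degree at most $3$, and there is a proper coloring $\chi:[n]\to[4]$. In slot $t$, the clients of color $t$ transmit and the others listen.

Form an instance with rows $(j,t)$. If $t\ne\chi(j)$, the row has entries $h_{ji}\mathbf 1\{\chi(i)=t\}$, which describe what $j$ hears in slot $t$. If $t=\chi(j)$, its only nonzero entry is a $1$ in column $j$, which describes the client's own signal. Put

$$f_{(j,t),i}=f_{ji}\mathbf 1\{\chi(i)=t\}.$$

Drop the rows of zero load, and give the others the weights $w_{(j,t)}=w_j\ell_{(j,t)}/\ell_j$.

Because $\chi$ is proper, this is an instance. It has fewer than $2n$ rows and the same values $s_i$. Apply Lemmas 2–5 to it, and let client $j$ use $z_j=\sum_tz_{(j,t)}$. The scheme is unbiased, and Cauchy–Schwarz gives $\|z_j\|^2/w_j\le\sum_t\|z_{(j,t)}\|^2/w_{(j,t)}$. $\blacksquare$

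## Appendix C: Proof of Theorem 2

For real $k\times k$ matrices, write $\langle A,B\rangle=\operatorname{tr}(A^\top B)/k$ and $\|A\|_2^2=\langle A,A\rangle$. The operator norm is still $\|A\|$.

We use Nayak's random access bound [17] in its averaged form. Let $\psi_b\in\mathbb C^D$, for $b\in\{0,1\}^k$, be unit vectors. For each $t\in[k]$, let $\Pi_t^0,\Pi_t^1$ be complementary orthogonal projections. If the average of $\|\Pi_t^{1-b_t}\psi_b\|^2$ over $b$ and $t$ is at most $\epsilon\le1/2$, then

$$\log_2D\ge k\,(1-h_2(\epsilon)),\tag{11}$$

where $h_2$ is the binary entropy. The averaged form follows from $\log_2D\ge I(b;\psi_b)\ge\sum_tI(b_t;\psi_b)$ for the Holevo information, Fano's inequality, and the concavity of $h_2$.

**Lemma 6.** *Let $g$ be a standard Gaussian vector. Let $Y(g)\in\mathbb R^{d\times d}$ be linear in $g$, and let $O(g)$ be an orthogonal matrix depending measurably on $g$. Then*

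$$\mathbb E\|Y(g)-O(g)\|_2^2\ge\delta_d:=\frac1{10800\log_2(2d)}.$$

*Proof.* Call the left side $\delta$. Let $g'$ be an independent copy of $g$, and let $O,O',O''$ be the values of $O(\cdot)$ at $g$, $g'$ and $(g+g')/\sqrt2$. Put $U=O+O'$ and $U'=\sqrt2\,O''$. Linearity of $Y$ gives $\mathbb E\|U-U'\|_2^2\le(2+\sqrt2)^2\delta$. Moreover,

$$\|O^\top O'+O'^\top O\|_2=\|U^\top U-U'^\top U'\|_2\le(2+\sqrt2)\|U-U'\|_2,$$

and the same bound holds for $OO'^\top+O'O^\top$. The symmetric orthogonal matrix $Z=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$ and its independent copy $Z'$ therefore satisfy

$$\mathbb E\|ZZ'+Z'Z\|_2^2\le\eta:=144\delta.$$

The map $\Psi(A)=-\mathbb E[Z'AZ']$ is a self-adjoint contraction, and the last inequality reads $\mathbb E\langle Z,\Psi Z\rangle\ge1-\eta/2$. Let $W$ be a product of $s$ independent copies of $Z$, independent of $Z$ itself. Since $1-\lambda^s\le s(1-\lambda)$ on $[-1,1]$, the spectral theorem gives

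$$\mathbb E\|WZ-(-1)^sZW\|_2^2=2-2\,\mathbb E\langle Z,\Psi^sZ\rangle\le s\eta.\tag{12}$$

Let $k=\lceil4\log_2(2d)\rceil$, and take independent copies $Z_1,Z_1',\dots,Z_k,Z_k'$. For $b\in\{0,1\}^k$, put $W_b=\prod_{t=1}^k(Z_tZ_t')^{b_t}$.

Move $Z_t$ through $W_b$ in three steps: across the earlier factors, across the $t$-th factor, and across the later factors. The earlier and later products have even length and are independent of $Z_t$, so (12) applies to them. The middle step produces the sign $(-1)^{b_t}$ with mean squared error at most $\eta$. The three mean squared errors sum to at most $2k\eta$, so

$$\mathbb E\|Z_tW_bZ_t-(-1)^{b_t}W_b\|_2^2\le6k\eta.$$

Fix a realization for which the average of this squared norm over $b$ and $t$ is at most $6k\eta$. The $W_b$ are unit vectors in a space of dimension $4d^2$. The map $A\mapsto Z_tAZ_t$ is a self-adjoint involution, and its eigenprojections satisfy the hypothesis of (11) with average error at most $3k\eta/2$.

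If $k\eta\le1/15$, then (11) gives $2\log_2(2d)\ge k(1-h_2(0.1))>k/2$, contrary to the choice of $k$. Hence $144\delta>1/(15k)\ge1/(75\log_2(2d))$. $\blacksquare$

**Proof of Theorem 2.** We may assume $\Lambda_d<\infty$.

*Step 1: the network.* Fix $R\ge2$. Use the complete bipartite network of Sec. V with different gains. The $M=2^R$ connected clients are indexed by $v\in\{\pm1\}^R$. The blocked clients carry the first $N$ terms $u_1,\dots,u_N$ of a sequence that is equidistributed on the sphere of radius $\sqrt R$ and avoids every hyperplane $v^\perp$. The gain between $v$ and $i$ is $\langle v,u_i\rangle$.

Equation (7) still holds. For each $N$, choose an unbiased one-slot scheme with $V\le\Lambda_dS^\star+1$. Define

$$C_k=\sum_vv_kD_v,\qquad Y(u)=\sum_{k=1}^Ru^{(k)}C_k,$$

where $u^{(k)}$ is the $k$-th coordinate of $u$. Unbiasedness gives $Y(u_i)E_i=I$, so $\sum_kC_k^\top C_k$ is invertible. Replacing every $D_v$ by $D_vP$ and every encoder $E$ by $P^{-1}E$ changes no output. We may therefore assume

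$$\sum_kC_k^\top C_k=I.\tag{13}$$

In particular, $\|Y(v)\|\le\sqrt R$.

*Step 2: test updates.* Put $T(u)=2(I+Y(u)^\top Y(u))^{-1}$, so that $\|Y(u)T(u)\|\le1$. Draw $k\in[R]$ and $l\in[d]$ uniformly and independently. Give the connected clients zero updates, and give blocked client $i$ the update

$$x_i=u_i^{(k)}Y(u_i)T(u_i)e_l.$$

Then $\mathbb E\|x_i\|^2\le1$ and $E_ix_i=u_i^{(k)}T(u_i)e_l$. Consequently,

$$\mathbb E_k[v_kz_v]=ND_vF_N(v)e_l,\qquad F_N(v)=\frac1N\sum_i\frac{\langle v,u_i\rangle^2}RT(u_i)\succ0.$$

Jensen's inequality gives $V\ge N^2\sum_v\|D_vF_N(v)\|_2^2$. By (13),

$$1=\sum_v\langle D_v,Y(v)\rangle=\sum_v\langle D_vF_N(v),\,Y(v)F_N(v)^{-1}\rangle.$$

Cauchy–Schwarz now gives $1\le(VM/N^2)\,\mathbb E_v\|Y(v)F_N(v)^{-1}\|_2^2$, with $v$ uniform on the cube.

Let $N\to\infty$ along a subsequence on which the $C_k$ converge. From now on, $Y$ and $T$ refer to the limit. With $u$ uniform on the sphere, $F_N(v)$ converges to the positive definite matrix $F(v)=\mathbb E_u[\langle v,u\rangle^2T(u)]/R$. By (7),

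$$1/\Lambda_d\le\mathbb E_v\|Y(v)F(v)^{-1}\|_2^2.\tag{14}$$

*Step 3: $F$ is bounded below and nearly constant.* We have $\mathbb E_u\langle v,u\rangle^2=R$, and the fourth moments of the sphere give

$$\mathbb E_u\big[\langle v,u\rangle^2Y(u)^\top Y(u)\big]=\frac R{R+2}\big(RI+2Y(v)^\top Y(v)\big)\preceq3RI.$$

Since $2/(1+t)\ge(7-t)/8$ for $t\ge0$, it follows that $F(v)\succeq I/2$.

Put $\bar T=\mathbb E_uT(u)$. Then

$$F(v)-\bar T=\frac2R\sum_{k<l}v_kv_l\,\mathbb E_u\big[u^{(k)}u^{(l)}T(u)\big].$$

The functions $u^{(k)}u^{(l)}$, for $k<l$, are orthogonal with norms at most $1$. Since $\|T(u)\|\le2$, Bessel's inequality gives

$$\mathbb E_v\|F(v)-\bar T\|_2^2\le16/R^2.\tag{15}$$

*Step 4: distance from orthogonality.* Take a polar decomposition $Y(u)=O(u)\Sigma(u)$, and put

$$\Delta=\mathbb E_u(\Sigma-I)^2,\qquad\delta=\operatorname{tr}\Delta/d=\mathbb E_u\|Y(u)-O(u)\|_2^2.$$

By (13), $\mathbb E\Sigma^2=I$, so $\Delta=2I-2\mathbb E\Sigma$. The inequality $2/(1+s^2)\ge2-s$ for $s\ge0$ gives $I+\Delta/2\preceq\bar T\preceq2I$. Since $t^{-2}\le1-\frac34(t-1)$ on $[1,2]$,

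$$\mathbb E_v\|Y(v)\bar T^{-1}\|_2^2=\operatorname{tr}\bar T^{-2}/d\le1-3\delta/8.$$

Write $F^{-1}-\bar T^{-1}=F^{-1}(\bar T-F)\bar T^{-1}$, and use $\|Y(v)\|\le\sqrt R$, $\|F(v)^{-1}\|\le2$ and $\|\bar T^{-1}\|\le1$. Then (14) and (15) give

$$\Lambda_d^{-1/2}\le\sqrt{1-3\delta/8}+8/\sqrt R.\tag{16}$$

Finally, write $u=\sqrt R\,g/\|g\|$ with $g$ standard Gaussian. Then

$$\mathbb E\|Y(g)-Y(u)\|_2^2=\mathbb E\big(\|g\|/\sqrt R-1\big)^2\le2/R.$$

Lemma 6 therefore gives $\sqrt\delta\ge\sqrt{\delta_d}-\sqrt{2/R}$. Letting $R\to\infty$ in (16), we obtain $1/\Lambda_d\le1-3\delta_d/8$. Hence $\Lambda_d\ge1+3\delta_d/8$, which is the stated bound. Theorem 1(b) supplies the matching upper bound. $\blacksquare$

## Appendix D: Proof of Proposition 1

*Scalar schemes.* Let $E_i=a_iI$ and $D_j=b_jI$, with real $a_i,b_j$ of either sign. By unbiasedness, the function $\sum_jb_j\cos(\theta_j-\phi)$ is not identically zero. After a common rescaling, it equals $\cos(\psi-\phi)$ for some angle $\psi$. Then $\sum_j|b_j|\ge1$, and $a_i=1/\cos(\psi-\phi_i)$ for each blocked client.

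Fix $j$, and give the blocked clients updates $\pm e_1$ whose contributions to $z_j$ have a common sign. Give the other clients zero updates. This shows that

$$\frac{\sqrt V}N\ge|b_j|\cdot\frac1N\sum_i\left|\frac{\cos(\theta_j-\phi_i)}{\cos(\psi-\phi_i)}\right|.$$

Consider any subsequence on which $V/N^2$ is bounded and $\psi\to\psi_0$. By Fatou's lemma, the lower limit of the average on the right is at least

$$\frac1\pi\int_0^\pi\left|\frac{\cos(\theta_j-\phi)}{\cos(\psi_0-\phi)}\right|d\phi.$$

This integral equals $1$ if $\theta_j\equiv\psi_0\pmod\pi$, and it is infinite otherwise. Thus $b_j\to0$ for all but at most one index. Since $\sum_j|b_j|\ge1$, that index exists and has $\liminf|b_j|\ge1$. Hence $\liminf V/N^2\ge1$, and (7) gives the first claim.

*Rotations.* Let $\mathcal R(\phi)$ be the plane rotation by $\phi$. Blocked clients use $E_i=\mathcal R(\phi_i)$. Connected clients use $D_j=\frac2M\mathcal R(-\theta_j)$ and $E_j=D_j^{-1}$. The scheme is unbiased because

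$$\sum_j\cos(\theta_j-\phi)\,\mathcal R(-\theta_j)=\tfrac M2\,\mathcal R(-\phi).$$

The $M\times N$ gain matrix has norm $\sqrt{MN}/2$. Separating the connected clients' own updates by the triangle inequality,

$$\sqrt V\le\sqrt M+\frac2M\cdot\frac{\sqrt{MN}}2\cdot\sqrt N=\frac{N+M}{\sqrt M}=\sqrt{S^\star}.$$

Lemma 1 gives equality. $\blacksquare$
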